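# The Size of Grammars for Minimal Complete Sets of Generalizations over Absorption Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modulo the absorption axioms $f(x,\varepsilon_f)\approx f(\varepsilon_f,x)\approx\varepsilon_f$, two terms may have infinitely many least general generalizations. Ayala-Rincón, Cerna, González Barragán, and Kutsia proposed describing the minimal complete set of generalizations by a grammar. We determine the cost of doing so for ground input terms over finite signatures. A regular tree grammar always exists. When the signature is part of an input of size $n$, the smallest grammar has worst-case size $2^{\Theta(n\log n)}$ for one absorption symbol and $2^{\Theta(n^2)}$ for two or more. The latter bound also holds for context-free word grammars. Without minimality, polynomial size suffices. We also show that the algorithm in the arXiv version of their paper is neither complete nor minimal, and that no finite set of configurations in its output format describes the minimal complete set of a certain small problem.

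## 1 Introduction

Anti-unification (AU), introduced by Plotkin and Reynolds [16,17], asks for the most specific patterns of which two given terms are instances. Its applications include clone detection, program repair, and library learning [9]. Modulo an equational theory, one pattern may not be enough, and the goal becomes a minimal complete set of generalizations (mcsg). Such sets are finite for associative and commutative symbols [1]. They need not exist for semirings [6] or for two unital symbols [8].

Infinite sets of generalizations are usually presented by regular tree grammars. Burghardt [4] constructed grammars for complete, but not necessarily minimal, sets whenever the congruence classes of the input terms are regular. Cerna and Kutsia used grammars for idempotent and unital AU [7,8]. Ayala-Rincón, Cerna, González Barragán, and Kutsia [2] studied absorption theories, in which some binary symbols have a zero. Their algorithm AUnif describes its output by finitely many configurations, and they propose a grammar for the mcsg as a further improvement. Later work adds associative and commutative symbols [12] and studies combinations of regular collapse-free theories [3]. We know of no earlier lower bound on the size of grammars for absorption mcsg's.

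This paper determines how far the proposed improvement can go. Fix an absorption theory, and consider pairs of ground terms over a finite signature, with total input size at most $n$. The worst-case size of the smallest regular tree grammar generating an mcsg is as follows.

| Absorption symbols | Signature part of the input | Fixed signature |
|---|---|---|
| one | $2^{\Theta(n\log n)}$ | $2^{\Theta(n)}$ |
| two or more | $2^{\Theta(n^2)}$ | $2^{\Theta(n^2/\log n)}$ |

**Table 1.** The fixed signature is assumed to contain free symbols of arities 0, 1, and 2.

The lower bounds are unconditional. They hold however the grammar names its variables, and even if it may generate equivalent copies of a generalization. The gap between the rows arises because two absorption constants can act as truth values. A generalization can then encode a propositional formula and be least general exactly when that formula is unsatisfiable.

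Our contributions, all for ground input, are:

1. a characterization of the least general generalizations, with counterexamples to the completeness and minimality of AUnif (Section 3);
2. the upper bounds of Table 1 (Section 4);
3. a problem whose mcsg no finite set of configurations describes (Section 5.1);
4. the lower bounds of Table 1, which in the second row also hold for context-free word grammars (Sections 5.2 and 5.3).

Because of the counterexamples, our bounds use no theorem of [2]. We do confirm, for ground input, its conclusion that the AU type is infinitary. All references to [2] concern the arXiv version of October 2023.

Our main lower bound uses two standard tools. One is the interchange argument for context-free grammars [15,11]; see [14] for a recent treatment. The other is the fooling set for set disjointness [13].

## 2 Preliminaries

Terms are built from variables and a finite signature $\mathcal F$. We write $\mathcal V(r)$, $\mathit{len}(r)$, $\mathit{head}(r)$, $\mathit{pos}(r)$, and $r|_p$ for the variables, length, head, positions, and subterm at $p$ of a term $r$. The letter $\xi$ denotes an arbitrary function symbol.

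An *absorption theory* consists of the axioms $f(x,\varepsilon_f)\approx\varepsilon_f$ and $f(\varepsilon_f,x)\approx\varepsilon_f$ for one or more *absorption symbols* $f$. Their *absorption constants* $\varepsilon_f$ are pairwise distinct. All other symbols are *free*. We write $\approx$ for equality modulo the theory.

Read from left to right, the axioms form a convergent rewrite system. We denote the normal form of $r$ by $r{\downarrow}$ and use two facts.

- **(N1)** The normal form of $\xi(r_1,\dots,r_k)$ is $\xi(r_1{\downarrow},\dots,r_k{\downarrow})$, unless $\xi$ is an absorption symbol $f$ and some $r_i{\downarrow}$ is $\varepsilon_f$. In that case it is $\varepsilon_f$.
- **(N2)** If $r{\downarrow}$ contains no absorption constant, then $r=r{\downarrow}$, since every rewrite step leaves such a constant behind.

A *problem* is a pair $s,t$ of ground normal terms. Its *size* is
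$$n=\mathit{len}(s)+\mathit{len}(t)+\sum_{\xi\in\mathcal F}(1+\mathit{arity}(\xi)).$$
A *valuation* maps finitely many variables to ground normal terms.

**Definition 1 (Generalization, solution, mcsg).** We write $r\preceq r'$ if $r\theta\approx r'$ for some substitution $\theta$. A *generalization* of $s,t$ is a term $r$ with $r\preceq s$ and $r\preceq t$. Equivalently, $r$ has a *solution*: a pair $(\sigma,\rho)$ of valuations on $\mathcal V(r)$ with $r\sigma\approx s$ and $r\rho\approx t$.

A set of generalizations is *complete* if for every generalization $r$ it contains some $r'$ with $r\preceq r'$. It is an *mcsg* if, in addition, its members are pairwise incomparable.

**Definition 2 (Grammar).** A *regular tree grammar* has a set of start nonterminals and finitely many rules $N\to\xi(N_1,\dots,N_k)$ and $N\to x$. Variables are treated as terminals. The *size* of a tree or word grammar is the number of symbol occurrences in its rules.

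Allowing nested right-hand sides and chain rules changes the size only polynomially. The usual constructions for union and intersection at most add and multiply sizes, respectively [10]. Writing terms in prefix notation turns a regular tree grammar into a context-free word grammar of the same size.

## 3 Least General Generalizations in Absorption Theories

### 3.1 Matching as Clause Satisfaction

For an absorption symbol $f$, define $\mathit{Lv}_f(x)=\{x\}$ and $\mathit{Lv}_f(f(r_1,r_2))=\mathit{Lv}_f(r_1)\cup\mathit{Lv}_f(r_2)$. For all other terms, $\mathit{Lv}_f(r)=\emptyset$.

**Definition 3 (Fit, clause).** A term $r$ *fits* a ground normal term $u$ if one of the following holds at each $p\in\mathit{pos}(r)\cap\mathit{pos}(u)$:

- (a) $r|_p$ is a variable $x$;
- (b) $\mathit{head}(r|_p)$ is an absorption symbol $f$, and $u|_p=\varepsilon_f$;
- (c) $\mathit{head}(r|_p)=\mathit{head}(u|_p)$.

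The *clause of $r$ for $u$ at $p$* is $\{x\}$ in case (a) and $\mathit{Lv}_f(r|_p)$ in case (b). The *entry* at $p\in\mathit{pos}(u)$ is this clause if there is one, and $\bot$ otherwise. A valuation $\sigma$ *satisfies* a clause $C$ at $p$ if $x\sigma=u|_p$ for some $x\in C$. If exactly one such $x$ exists, then $p$ *supports* $x$ under $\sigma$.

**Lemma 1.** *Let $r$ be normal, $u$ ground and normal, and $\sigma$ a valuation on $\mathcal V(r)$. Then $r\sigma\approx u$ iff $r$ fits $u$ and $\sigma$ satisfies all clauses of $r$ for $u$.*

*Proof.* We use induction on $r$. The variable case is immediate, so let $r=\xi(r_1,\dots,r_k)$. If $u=\xi(u_1,\dots,u_k)$, then by (N1), $r\sigma\approx u$ iff $r_i\sigma\approx u_i$ for all $i$, and the induction hypothesis applies.

Otherwise, $r\sigma\approx u$ iff $\xi$ is an absorption symbol $f$, $u=\varepsilon_f$, and $r_i\sigma\approx\varepsilon_f$ for some $i$. As $r$ is normal, $r_i\neq\varepsilon_f$, so such an $r_i$ is a variable or has head $f$. By induction, $r_i\sigma\approx\varepsilon_f$ iff $x\sigma=\varepsilon_f$ for some $x\in\mathit{Lv}_f(r_i)$. ∎

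Call $x$ *bound in $u$* if $\{x\}$ is a clause of $r$ for $u$. All valuations with $r\sigma\approx u$ agree on the bound variables. Unbound variables occur only in clauses at absorption constants of $u$.

### 3.2 Saturated Generalizations

Following [2], a pair $(u,v)$ of ground normal terms is *solved* if the two heads differ and are not an absorption symbol and its constant.

**Definition 4 (Saturated).** A solution $(\sigma,\rho)$ of $r$ is *reduced* if the pairs $(x\sigma,x\rho)$, $x\in\mathcal V(r)$, are solved and pairwise distinct. A normal generalization is *saturated* if **all** its solutions are reduced.

**Lemma 2.** *If $r$ is saturated and $r\preceq r'$ for a generalization $r'$, then $r'{\downarrow}$ is a renaming of $r$.*

*Proof.* Let $r\theta\approx r'$ with every $x\theta$ normal, and let $(\sigma,\rho)$ be a solution of $r\theta$. The pairs $((x\theta\sigma){\downarrow},(x\theta\rho){\downarrow})$ form a solution of $r$, which is therefore reduced.

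If $x\theta$ were not a variable, the pair of $x$ would be unsolved by (N1). If $x\theta=y\theta$, then $x$ and $y$ have the same pair, so $x=y$. Hence $r\theta$ is a renaming of $r$. In particular it is normal, so it equals $r'{\downarrow}$. ∎

**Lemma 3.** *For every generalization $r$ there is a saturated $r'$ with $r\preceq r'$.*

*Proof.* Let the *weight* of a solution be $\sum_x(\mathit{len}(x\sigma)+\mathit{len}(x\rho))$. Among all normal generalizations $r'$ with $r\preceq r'$, choose one with a solution of the least possible weight $\omega$.

First, every solution $(\sigma,\rho)$ of $r'$ of weight $\omega$ is reduced. Otherwise, one of the following substitutions applies, with fresh variables $y,y_i$.

- If $x$ has the pair $(\xi(u_1,\dots,u_k),\xi(v_1,\dots,v_k))$, replace it by $\xi(y_1,\dots,y_k)$ and give $y_i$ the pair $(u_i,v_i)$.
- If $x$ has the pair $(\varepsilon_f,f(v_1,v_2))$, replace it by $f(y,v_2)$ and give $y$ the pair $(\varepsilon_f,v_1)$. The mirror case is symmetric.
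- If two variables have the same pair, identify them.

Each lowers the weight, and normalization can only remove variables. This contradicts the choice of $\omega$.

Now let $(\sigma,\rho)$ be an arbitrary solution of $r'$. Call $x$ *idle in $s$* if it is unbound in $s$ and $x\sigma$ is not an absorption constant. Define *idle in $t$* likewise, using $\rho$. An idle variable satisfies no clause on that side. Resetting all idle values to a constant therefore gives another solution $(\sigma',\rho')$. In it, all unbound values have length 1, and the bound values are those common to all solutions. So its weight is at most $\omega$.

Suppose $x$ is idle in $s$. Under $\sigma'$, every clause for $s$ is satisfied by a variable other than $x$. Thus $(r'\{x\mapsto x\rho'\}){\downarrow}$ has a solution of weight less than $\omega$, a contradiction. The same holds for $t$. So no variable is idle, and $(\sigma,\rho)=(\sigma',\rho')$ has weight $\omega$ and is reduced. ∎

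**Definition 5 (Exact set).** A set of terms is *exact* for a problem if the normal forms of its members are saturated and include a renaming of every saturated generalization.

**Theorem 1.** *Every problem has an mcsg. The mcsg's are precisely the exact sets in which no two members have the same normal form up to renaming.*

*Proof.* Such a set is complete by Lemma 3 and minimal by Lemma 2.

Conversely, let $\mathcal M$ be an mcsg. By completeness and Lemma 2, the normal forms of its members include a renaming of every saturated generalization. For $r\in\mathcal M$, Lemma 3 and completeness give $r\preceq r'\preceq r''$ with $r'$ saturated and $r''\in\mathcal M$. Minimality gives $r=r''$, so $r{\downarrow}$ is a renaming of $r'$ by Lemma 2. Minimality also excludes repetitions. ∎

**Example 1 (AUnif is incomplete).** Let $a$, $h$, and $\langle\cdot,\cdot\rangle$ be free symbols. Example 6 of [2] is the problem
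$$s=\langle\varepsilon_f,f(a,h(\varepsilon_f))\rangle,\qquad t=\langle f(h(\varepsilon_f),a),\varepsilon_f\rangle .$$
By Lemma 1, the term $\langle f(x,y),f(z,y)\rangle$ has exactly one solution. It gives $x,y,z$ the pairs $(\varepsilon_f,h(\varepsilon_f))$, $(h(\varepsilon_f),a)$, and $(a,\varepsilon_f)$. The term is thus saturated, and by Lemma 2 every complete set has a member with at least three variables.

Each of the four final configurations computed in [2] has two store labels, so every output term has at most two variables. This refutes [2, Theorem 4]. The missing variable $y$ pairs subterms that lie at different positions of $s$ and $t$.

**Example 2 (AUnif is not minimal).** For $\langle\varepsilon_f,\varepsilon_f\rangle$ and $\langle f(a,b),b\rangle$, AUnif outputs both $\langle f(x,y),y\rangle$ and its instance $\langle f(a,y),y\rangle$. This refutes the minimality claim of [2, Theorem 5].

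## 4 Upper Bounds

**Lemma 4.** *Let $r$ be saturated, with a solution $(\sigma,\rho)$. Every variable of $r$ is supported by a position of $s$ under $\sigma$ and by a position of $t$ under $\rho$. Moreover, $|\mathcal V(r)|\le n$, and $|\mathcal V(r)|=O(n/\log n)$ for a fixed signature.*

*Proof.* If no position of $s$ supports $x$, changing $x\sigma$ to $x\rho$ gives a solution that is not reduced. The case of $t$ is symmetric.

A position supports at most one variable. Positions carrying clauses are common to $r$ and $s$ and are leaves of one of them, so none lies below another. Hence $\sum_x\mathit{len}(x\sigma)\le\mathit{len}(s)$, and similarly for $t$. The pairs of the variables are thus distinct and have total length at most $n$.

Over a fixed signature, there are $2^{O(d)}$ pairs of length at most $d$. So for a suitable constant $\delta>0$, at most $\sqrt n$ variables have pairs of length at most $\delta\log n$. At most $n/(\delta\log n)$ have longer pairs. ∎

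Completeness alone is cheap. The following is an instance of Burghardt's construction [4].

**Proposition 1.** *Every problem has a complete set of generalizations generated by a regular tree grammar of size $n^{O(1)}$.*

*Proof.* For all subterms $u$ of $s$ and $v$ of $t$, take a variable $z_{u,v}$ with $z_{u,v}\sigma=u$ and $z_{u,v}\rho=v$. Consider the terms $r$ over these variables with $r\sigma\approx s$ and $r\rho\approx t$. By Lemma 4 they include a renaming of every saturated generalization, so they form a complete set.

The condition $r\sigma\approx s$ is described by the start symbol $N_s$ and the rules
$$N_u\to z_{u,v},\qquad N_{\xi(u_1,\dots,u_k)}\to\xi(N_{u_1},\dots,N_{u_k}),\qquad N_{\varepsilon_f}\to f(N_{\varepsilon_f},\mathit{Any})\mid f(\mathit{Any},N_{\varepsilon_f}).$$
Here the indices of $N$ are subterms of $s$, and $\mathit{Any}$ generates all terms over the chosen variables. Intersect this grammar with the corresponding one for $t$. ∎

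**Theorem 2.** *Suppose all saturated generalizations of a problem of size $n$ have at most $\kappa\geq1$ variables. Then some mcsg has a regular tree grammar of size $2^{O(n\kappa)}$. With one absorption symbol, size $n^{O(\kappa)}$ suffices.*

Together with Lemma 4, this gives the four upper bounds of Table 1.

*Proof.* Fix $j\le\kappa$ and $X=\{z_1,\dots,z_j\}$. Call a term *canonical* if it is normal and its variables, in order of first occurrence, are exactly $z_1,\dots,z_j$. By Theorem 1, it suffices to generate the canonical saturated generalizations and take the union over $j$.

*Canonical terms.* Normality has a grammar of polynomial size, since it only forbids $\varepsilon_f$ directly below $f$. The order of variables is enforced by the start symbol $O_{0,j}$ and the rules
$$O_{i,i}\to z_e\ \ (e\le i),\qquad O_{i,i+1}\to z_{i+1},\qquad O_{i_0,i_k}\to\xi(O_{i_0,i_1},\dots,O_{i_{k-1},i_k}),$$
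where $0\le i_0\le\dots\le i_k\le j$. There are at most $(k+2)^{j+1}$ such sequences, so the total size is $n^{O(\kappa)}$.

*Prescribed entries.* Let $u\in\{s,t\}$, and let a set $E_p$ of allowed entries be given for each $p\in\mathit{pos}(u)$. For each absorption symbol $f$ and $C\subseteq X$, the following rules make $L_{f,C}$ generate the terms $r$ over $X$ with $\mathit{Lv}_f(r)=C$:
$$L_{f,\{x\}}\to x,\qquad L_{f,C_1\cup C_2}\to f(L_{f,C_1},L_{f,C_2}),\qquad L_{f,\emptyset}\to\xi(\mathit{Any},\dots,\mathit{Any})\ \ (\xi\ne f).$$
Add a nonterminal $N_p$ for each position $p$ of $u$, with the rules

- $N_p\to x$, if $\{x\}\in E_p$ and $\bot\in E_q$ for all $q$ strictly below $p$;
- $N_p\to f(L_{f,C_1},L_{f,C_2})$, if $u|_p=\varepsilon_f$ and $C_1\cup C_2\in E_p$;
- $N_p\to\xi(N_{p1},\dots,N_{pk})$, if $\xi=\mathit{head}(u|_p)$ and $\bot\in E_p$.

The nonterminal of the root generates the terms over $X$ that fit $u$ with allowed entries. This grammar has size $4^\kappa n^{O(1)}$. Hence any prescription of allowed entries for both $s$ and $t$ defines a set of canonical terms with a grammar of size $n^{O(\kappa)}$.

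*Any number of absorption symbols.* By Lemma 1, the solutions of a canonical term fitting $s$ and $t$ depend only on its entries. So does saturation. The required set is therefore a union of at most $(2^\kappa+1)^n$ sets, each defined by prescribing one entry at every position.

*One absorption symbol $f$.* Choose positions $p_x\in\mathit{pos}(s)$ and $q_x\in\mathit{pos}(t)$ for every $x\in X$, and put $x\sigma=s|_{p_x}$ and $x\rho=t|_{q_x}$. There are at most $n^{2\kappa}$ choices. Keep those whose pairs are solved and distinct. For each, prescribe that $\sigma$ and $\rho$ satisfy all clauses and that $p_x$ and $q_x$ support $x$. These are conditions on individual entries. By Lemma 4, every canonical saturated generalization meets one of these prescriptions.

Conversely, let $r$ meet one. Then $(\sigma,\rho)$ is a reduced solution of $r$, and we show that it is the only solution. Let $r\sigma'\approx s$. The valuations $\sigma$ and $\sigma'$ agree on the variables bound in $s$. Every unbound $x$ has $x\sigma=s|_{p_x}=\varepsilon_f$. The other variables in its clause at $p_x$ have $\sigma$-values different from $\varepsilon_f$, so they are bound. This clause therefore forces $x\sigma'=\varepsilon_f$. Hence $\sigma'=\sigma$, and the same argument applies to $\rho$. So $r$ is saturated. ∎

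## 5 Lower Bounds

From now on, $f$ is an absorption symbol and $a$, $h$, $\langle\cdot,\cdot\rangle$ are free symbols of arities 0, 1, 2. Longer tuples are nested to the right. For ground normal $u,v$, let $\Pi(u,v)$ be the problem
$$s=\langle f(a,h(u)),\varepsilon_f\rangle,\qquad t=\langle\varepsilon_f,f(a,h(v))\rangle .$$
For normal $L,R$, put $D[L,R]=\langle f(y,h(L)),f(z,h(R))\rangle$. By Lemma 1, $(\sigma,\rho)$ is a solution of $D[L,R]$ iff
$$(y\sigma,y\rho)=(a,\varepsilon_f),\qquad (z\sigma,z\rho)=(\varepsilon_f,a),\qquad L\sigma\approx u,\qquad R\rho\approx v. \tag{1}$$
Thus $L$ constrains only the left values, and $R$ only the right values.

We prove the lower bounds for all exact sets, which include all mcsg's by Theorem 1. The saturated terms we use contain no absorption constants. By (N2), an exact set contains a renaming of each of them literally.

### 5.1 Final Configurations Do Not Suffice

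In [2], the *abstraction set* ${\uparrow}(u,\mu)$ consists of the normal terms $r$ over the domain of $\mu$ with $r\mu\approx u$. The next definition captures the output format of AUnif independently of its rules.

**Definition 6 (Scheme).** A *scheme* for a problem consists of a term $r_0$, valuations $\sigma,\rho$ with a common domain $Y$, and a set ${\uparrow}(u_w,\mu_w)$ for each $w\in\mathcal V(r_0)\setminus Y$. Here $u_w$ is ground and normal, and $\mu_w\in\{\sigma,\rho\}$. The scheme *generates* the terms $r_0\tau$, where $\tau$ replaces each such $w$ by a member of its set. We require $r_0\tau\sigma\approx s$ and $r_0\tau\rho\approx t$ for all these terms.

Every final configuration of AUnif is a scheme: $Y$ is the set of store labels, and the variables $w$ label the wild equations.

**Theorem 3.** *Every mcsg of $\Pi(\varepsilon_f,h(a))$ is infinite. No exact set for this problem is the union of the sets generated by finitely many schemes.*

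*Proof.* Let $F_0=x$, $F_{j+1}=f(x,F_j)$, and $r_j=D[F_j,x]$. By (1), $r_j$ has a unique solution, in which $x$ has the pair $(\varepsilon_f,h(a))$. So all $r_j$ are saturated, which proves the first claim.

Suppose finitely many schemes together generate an exact set. One of them generates renamings of infinitely many $r_j$. Choose such a $j$ exceeding $\mathit{len}(r_0)$ plus the largest $\mathit{len}(u_w)$, and rename the scheme so that $r_0\tau=r_j$. Then $\sigma,\rho$ agree with the unique solution of $r_j$ on $x,y,z$.

The last leaf of $F_j$ is too deep to belong to $r_0$, so it lies in some $w\tau$. This term contains $F_i$ for some $i>\mathit{len}(u_w)$. Since $F_i$ occurs only once in $r_j$, the variable $w$ occurs only once in $r_0$. Obtain $r'$ from $w\tau$ by replacing that leaf with $\varepsilon_f$. We claim that $r'\mu_w\approx w\tau\mu_w$.

If $\mu_w=\sigma$, this follows from $x\sigma=\varepsilon_f$. If $\mu_w=\rho$, then $w\tau$ is not a subterm of $h(F_j)$, as otherwise $w\tau\rho$ would be normal and longer than $u_w$. So $w\tau$ contains $f(y,h(F_j))$, which collapses under $\rho$ regardless of the leaf.

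Thus $r'{\downarrow}\in{\uparrow}(u_w,\mu_w)$, and the scheme generates a term with normal form $D[\varepsilon_f,x]$. This term is not saturated, since (1) allows $x\sigma=x\rho$. ∎

Theorems 1 and 3 show that the AU type is infinitary for ground input. They also show that no change to the rules of AUnif can make its finitely many final configurations always describe an mcsg.

### 5.2 One Absorption Symbol

Let $e_1,e_2,\dots$ be distinct ground terms built from free symbols. If the signature is part of the input, we take fresh constants. For a fixed signature, we take terms of length $O(\log(i+1))$ that spell $i$ in binary using $h(\cdot)$ and $\langle a,\cdot\rangle$. Put $b_i=h(e_i)$ and $c_i=\langle a,e_i\rangle$. Every pair $(b_i,c_j)$ is solved.

**Theorem 4.** *Let $B=\langle b_1,\dots,b_m\rangle$ and $C=\langle c_1,\dots,c_m\rangle$. Every regular tree grammar generating an exact set for $\Pi(\langle B,B\rangle,\langle C,C\rangle)$ has at least $\sqrt{m!}$ nonterminals.*

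*Proof.* For a permutation $\pi$, let $X=\langle x_1,\dots,x_m\rangle$ and $X_\pi=\langle x_{\pi(1)},\dots,x_{\pi(m)}\rangle$. By (1), the term $D[\langle X,X\rangle,\langle X_\pi,X_\pi\rangle]$ has a unique solution, which is reduced. So the grammar generates a renaming $r_\pi$ of it. Let $U_\pi,V_\pi$ be the renamed copies of $X,X_\pi$. The pair $(U_\pi,V_\pi)$ determines $\pi$.

Fix a derivation of each $r_\pi$. Suppose the first copies of $U_\pi$ and $U_{\pi'}$ are derived from the same nonterminal. Replacing the former by the latter in $r_\pi$ gives a generated term. It is normal, hence saturated.

By Lemma 4, the $i$th variable of $U_{\pi'}$ is supported by a position of $t$. The clauses for $t$ have not changed, so this variable occurs in $r_\pi$. Its left value is $b_i$. By (1) and the untouched second copy of $U_\pi$, the only variable of $r_\pi$ with that left value is the $i$th variable of $U_\pi$. Hence $U_{\pi'}=U_\pi$.

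So one nonterminal determines $U_\pi$, and by symmetry one determines $V_\pi$. There are therefore at least $m!$ pairs of nonterminals. ∎

The problem has size $O(m)$ with fresh constants and $O(m\log m)$ over a fixed signature. This gives the lower bounds in the first row of Table 1.

### 5.3 Two Absorption Symbols

Let $g$ be a second absorption symbol. Write $f[x_1,\dots,x_k]$ for $f(x_1,f(x_2,\dots f(x_{k-1},x_k)\dots))$, with $f[x]=x$, and likewise for $g$.

Let $\varphi$ be a propositional formula in conjunctive normal form with $M\geq1$ atoms. It is given as a list of $K$ nonempty disjunctions, each a list of literals. Treat the $2M$ literals as distinct term variables, and add two variables $w$ and $d$. Enumerate all of these as $x_1,\dots,x_{2M+2}$.

Define tuples $L_\varphi$ and $u$ with the following corresponding components, in a fixed order:

| Component of $L_\varphi$ | Component of $u$ | One for each |
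|---|---|---|
| $f[l_1,\dots,l_k]$ | $\varepsilon_f$ | disjunction $l_1\vee\dots\vee l_k$ of $\varphi$, in order |
| $g[P,\neg P,w]$ | $\varepsilon_g$ | atom $P$ |
| $f(w,l)$ | $\varepsilon_f$ | $l$ that is a literal or $d$ |

Put
$$r_\varphi=D[L_\varphi,\langle x_1,\dots,x_{2M+2}\rangle],\qquad \Pi_{M,K}=\Pi(u,\langle c_1,\dots,c_{2M+2}\rangle).$$
The problem depends only on $M$ and $K$. Each disjunction, however long, costs only a constant number of input symbols.

**Lemma 5.** *The term $r_\varphi$ is a generalization for $\Pi_{M,K}$. It is saturated iff $\varphi$ is unsatisfiable.*

*Proof.* By (1), the right values are forced to be $x_i\rho=c_i$. On the left, each component of $L_\varphi$ must contain a variable whose value is the corresponding component of $u$.

Suppose $w\sigma\ne\varepsilon_f$. The third row forces all literals and $d$ to be $\varepsilon_f$. The second row then forces $w\sigma=\varepsilon_g$. These values do give a solution, and it is reduced.

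Suppose a solution has $w\sigma=\varepsilon_f$. By the second row, no atom has both of its literals equal to $\varepsilon_f$. By the first row, each disjunction has a literal equal to $\varepsilon_f$. So $\varphi$ is satisfiable. Thus, if $\varphi$ is unsatisfiable, the reduced solution above is the only one.

Conversely, given a satisfying assignment, map $w$ and the true literals to $\varepsilon_f$ and the false literals to $\varepsilon_g$. The value of $d$ is then unconstrained. Taking $d\sigma=d\rho$ gives a solution that is not reduced. ∎

We next encode $km$ bits in a formula with $O(k+m)$ disjunctions. Let $k=2^\ell$ with $\ell\ge2$, and let $m\geq 1$. Take atoms $P_1,\dots,P_\ell$, $Q_1,\dots,Q_m$, and $Q'_1,\dots,Q'_m$. Identify the *rows* $1,\dots,k$ with the assignments to $P_1,\dots,P_\ell$.

For a row $i$ and a set $Z\subseteq\{1,\dots,m\}$, let $\Delta(i,Z)$ be the following disjunction of exactly $\ell+m$ literals. The first $\ell$ are the literals over $P_1,\dots,P_\ell$ that are false under $i$. Literal number $\ell+j$ is $Q_j$ if $j\in Z$, and otherwise repeats the first literal.

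Let $\psi$ be the sequential at-most-one encoding [18], consisting of
$$\neg Q_j\vee Q'_j\ \ (j\le m),\qquad \neg Q'_j\vee Q'_{j+1}\ \ (j<m),\qquad \neg Q'_j\vee\neg Q_{j+1}\ \ (j<m).$$
It forbids two true atoms among the $Q_j$. If only $Q_j$ is true, it is satisfied by making $Q'_e$ true exactly for $e\ge j$.

Consider the formulas
$$\Delta(1,Z_1),\dots,\Delta(k,Z_k),\ \ \Delta(1,Z'_1),\dots,\Delta(k,Z'_k),\ \ \psi. \tag{2}$$
The assignment $i$ satisfies the disjunctions of all other rows. The two disjunctions of row $i$ must then be satisfied by a single $Q_j$. Hence
$$\text{(2) is satisfiable}\iff Z_i\cap Z_i'\ne\emptyset\text{ for some row } i. \tag{3}$$
These formulas have $M=\ell+2m$ and $K=2k+3m-2$. Their terms $r_\varphi$ all have $\kappa=2M+4$ variables and the same length $N=O(k(m+\ell))$. They also have the same *shape*, meaning that they differ only in which variables stand at the leaves.

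**Theorem 5.** *With these parameters, every context-free grammar generating the prefix notations of an exact set for $\Pi_{M,K}$ has size at least*
$$\frac{2^{km/4}}{N^2(\kappa+1)^\kappa}.$$

*Proof.* Let the grammar have size $S$. After splitting long rules, it has at most $S$ nonterminals, and its right-hand sides have length at most two. We identify terms with their prefix notations.

For a sequence $A=(A_1,\dots,A_k)$ of subsets of $\{1,\dots,m\}$, consider formula (2) with $Z_i=A_i$ and $Z_i'=\overline{A_i}$, the complement of $A_i$. Let $r_A$ be its term. By (3) and Lemma 5, $r_A$ is saturated. So the grammar generates $W_A=r_A\pi_A$ for some renaming $\pi_A$. There are $2^{km}$ sequences $A$.

**Step 1: interchange.** Call the $2k$ factors of $W_A$ that encode the disjunctions $\Delta(\cdot,\cdot)$ *blocks*, and mark the first letter of each. In a parse tree of $W_A$, descend from the root, always to a child covering the most marks. Stop at the first node covering at most $k/2$ marks. It covers more than $k/4\ge1$ marks, so it is a nonterminal.

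There is a family $\mathcal A$ of at least $2^{km}/(SN^2)$ sequences for which this nonterminal and the interval $I$ it covers are the same. For $A,B\in\mathcal A$, let $W_{A|B}$ agree with $W_A$ inside $I$ and with $W_B$ outside $I$. The grammar generates $W_{A|B}$. It is a term of the common shape, so it is normal and hence saturated.

Define $r_{A|B}$ from $r_A$ and $r_B$ in the same way. It is again the term of a formula of the form (2).

**Step 2: aligning variable names.** Call the places of $y$, of $z$, and of the components of $\langle x_1,\dots,x_{2M+2}\rangle$ *anchors*. Each of the $\kappa$ variables has exactly one anchor in $r_A$, independent of $A$.

In any term of the common shape, the clauses for $t$ are the singletons of the variables at the anchors. They require the distinct values $\varepsilon_f,a,c_1,\dots,c_{2M+2}$. Lemmas 1 and 4 therefore give:

> $(*)$ In a saturated term of the common shape, the anchors carry distinct variables, and every variable occurs at an anchor.

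Call $x$ *shared for $A$* if it occurs in $r_A$ both inside and outside $I$. Fix $A_0\in\mathcal A$. We claim that $x\pi_A\in\mathcal V(W_{A_0})$ whenever $x$ is shared for $A\in\mathcal A$.

Suppose the anchor of $x$ is outside $I$. The variable $x\pi_A$ occurs in $W_{A|A_0}$, so by $(*)$ it stands at an anchor there. That anchor is not inside $I$, because $\pi_A$ is injective. Hence $x\pi_A$ occurs in $W_{A_0}$. If the anchor of $x$ is inside $I$, the symmetric argument applies to $W_{A_0|A}$.

So the restriction of $\pi_A$ to the variables shared for $A$ is one of at most $(\kappa+1)^\kappa$ partial maps. Choose $\mathcal B\subseteq\mathcal A$ with $|\mathcal B|\ge|\mathcal A|/(\kappa+1)^\kappa$ on which this partial map is the same.

For $A,B\in\mathcal B$, put $x\pi=x\pi_A$ if the anchor of $x$ is inside $I$, and $x\pi=x\pi_B$ otherwise. If $x$ occurs in $r_{A|B}$ on the side opposite to its anchor, then it is shared for $A$ or for $B$, and so $x\pi_A=x\pi_B$. Hence $W_{A|B}=r_{A|B}\pi$. By $(*)$, $\pi$ is injective. Thus $r_{A|B}$ is saturated, and its formula is unsatisfiable by Lemma 5.

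**Step 3: counting.** The interval $I$ fully contains at least $k/4$ blocks and meets at most $k/2+1\le k$ consecutive blocks. The two blocks of a row are $k$ blocks apart, so $I$ never meets both. Hence there is a set $J$ of at least $k/4$ rows with one block inside $I$ and the other disjoint from $I$.

Let $A,B\in\mathcal B$ and $i\in J$. In one of $r_{A|B}$ and $r_{B|A}$, row $i$ carries the sets $A_i$ and $\overline{B_i}$. In the other, it carries $B_i$ and $\overline{A_i}$. Both formulas are unsatisfiable, so (3) gives $A_i=B_i$.

All members of $\mathcal B$ therefore agree on $J$, and
$$\frac{2^{km}}{SN^2(\kappa+1)^\kappa}\le|\mathcal B|\le2^{3km/4}.$$
This is the stated bound. ∎

**Corollary 1.** *All bounds of Table 1 hold. Those of the second row also hold for context-free grammars generating terms in prefix notation.*

*Proof.* Only the lower bounds of the second row remain. With fresh constants $e_i$, take $m=k$. The problem has size $O(k)$, and Theorem 5 gives the bound $2^{k^2/4-O(k\log k)}$.

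Over a fixed signature, take $m=\lfloor k/\ell\rfloor$. The problem has size $O(k+(m+\ell)\ell)=O(k)$, and the bound is $2^{km/4-O(k)}=2^{\Omega(k^2/\log k)}$. ∎

Lemma 5 also restricts formalisms other than grammars, by the usual advice argument from knowledge compilation [5].

**Corollary 2.** *Fix a signature with at least two absorption symbols and free symbols of arities 0, 1, and 2. Consider a formalism for describing sets of terms in which deciding whether a described set contains a renaming of a given term is in $\mathrm{NP}$. If every problem has an mcsg with a description of polynomial length, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

*Proof.* For formulas of length $n$, take as advice descriptions of mcsg's of all $\Pi_{M,K}$ with $M,K\le n$. By Lemma 5, Theorem 1, and (N2), a formula $\varphi$ is unsatisfiable iff the corresponding set contains a renaming of $r_\varphi$. ∎

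## 6 Conclusion

For ground input over a finite signature, anti-unification modulo absorption always has an mcsg generated by a regular tree grammar, although finitely many configurations cannot always describe one. We determined the worst-case size of the smallest grammar up to a constant factor in the exponent. The exponential cost comes from minimality, since complete sets have grammars of polynomial size. A second absorption symbol increases this cost, and further symbols do not change the order of the exponent.

Our lower bounds for one absorption symbol are proved only for regular tree grammars, and we leave open whether they extend to context-free word grammars. The corresponding bounds for associative or commutative absorption symbols also remain to be determined.
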